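# Sharp Limits of the Sinkhorn Interpolation Between Wasserstein and $\mathcal H_2$ Control

Claude

*Autonomous unpublished manuscript*

**Abstract.** In data-driven Sinkhorn distributionally robust control, a regularization parameter $\epsilon$ moves the optimal linear policy from a Wasserstein design at $\epsilon=0$ to the $\mathcal H_2$ design for a Gaussian prior at $\epsilon=\infty$. We determine how much can be guaranteed about this path in the finite-horizon linear-quadratic setting. For every instance, the cost-weighted closed-loop map is within $O(\epsilon^{1/4})$ of the set of Wasserstein-optimal maps. The constant depends on the instance, but causality makes the exponent independent of horizon and dimension. The exponent is attained on a scalar plant with five steps, two samples, and a cost that couples time steps. If the Wasserstein optimum is not unique, convergence to a single policy can have an arbitrarily small exponent. Finally, for any continuous curve of square gain matrices, we construct a two-step plant and an ill-conditioned prior whose Sinkhorn gain follows the curve to any prescribed accuracy. This holds for every dataset and every radius for which the $\mathcal H_2$ limit exists.

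## I. Introduction

Distributionally robust (DR) control protects against all noise distributions near the observed samples. When samples are scarce, it is natural to use prior knowledge as well. Building on the duality theory of [2], Cescon, Martin, and Ferrari-Trecate [1] do so through Sinkhorn ambiguity sets, which add to the transport cost an entropic penalty of weight $\epsilon$ relative to a prior. They compute the optimal linear policy by convex programming. From the nesting of the ambiguity sets, they conclude that this policy interpolates between Wasserstein DR control and $\mathcal H_2$ control. Later work treats Gaussian centers [3], safety constraints [4], and state estimation [5], where the same interpolation appears.

Nesting makes the worst-case *cost* monotone in $\epsilon$, but it says little about the *policy*. The available rates also concern costs: the error is $O(\epsilon\log(1/\epsilon))$ for small regularization on compact domains [6], and small Kullback–Leibler (KL) balls admit square-root expansions [7]. We are not aware of a rate for the policy. The program of [1] resembles a log-barrier regularization of a semidefinite program. For such programs, general theory gives Hölder exponents that can be exponentially small in the matrix size [8], [9].

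This paper makes three contributions. First, we prove that the Sinkhorn policy approaches the Wasserstein-optimal set with exponent $1/4$, whatever the size of the problem. Second, we show that this cannot be improved in two respects: the exponent is attained, and no positive exponent is valid for all instances if the optimal set is replaced by a single policy. Last, we show that between its endpoints the path can follow any continuous curve, and that every approximately optimal policy can be forced to follow it too.

Several ingredients come from elsewhere. The upper bound uses Arveson's distance formula [10]. Our Lemma 2 is an operator-norm form of the fact that chordal semidefinite completion has singularity degree at most one [11], and we prove it directly. The chain of squares in our second example is the standard source of slow error bounds [8]. Our task is to realize such a chain within the causal structure of [1], where arbitrary linear constraints are unavailable.

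**Notation.** For matrices, $\|\cdot\|$ is the spectral norm, $\|\cdot\|_F$ the Frobenius norm, $\langle\cdot,\cdot\rangle$ the trace inner product, and $|\cdot|$ the determinant. The orthogonal projector onto $\mathcal U$ is $\Pi_{\mathcal U}$. We write $a\asymp b$ if $a/b$ lies between two positive constants. Constants, including $c>0$ and those in $O(\cdot)$, may depend on the instance but not on $\epsilon$.

## II. Problem Formulation and Preliminaries

As in [1], consider
$$x_{t+1}=A_tx_t+B_tu_t+E_tw_t$$
with $\mathbf x=(x_0,\dots,x_{N-1})$, $\mathbf u=(u_0,\dots,u_{N-1})$, and $\mathbf w=(x_0,w_0,\dots,w_{N-2})\in\mathbb R^s$. The cost is $J=(\mathbf x,\mathbf u)^\top D(\mathbf x,\mathbf u)$ for an arbitrary $D\succeq0$. An *instance* consists of the plant, $D$, samples $\hat w^1,\dots,\hat w^n\in\mathbb R^s$, a prior $\nu=\mathcal N(m,\Sigma)$ with $\Sigma\succ0$, and a radius $\rho>0$.

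### A. System level synthesis and nest spaces

Write the dynamics as $(\mathbf x,\mathbf u)=\Phi_0\mathbf w+F\mathbf u$. The achievable causal maps [12] are $\Phi=\Phi_0+F\Phi_u$ with $\Phi_u$ block lower triangular. We identify a policy with $\Psi=D^{1/2}\Phi$, so that $J=\|\Psi\mathbf w\|^2$. These matrices form an affine space $\mathcal A$. We assume $0\notin\mathcal A$, since otherwise the problem is trivial. The *first gain* of a policy is the matrix $K$ in $u_0=Kx_0$.

*Definition 1 (Nest space):* Let $\mathcal U_0\supseteq\dots\supseteq\mathcal U_N$ and $\mathcal V_0\subseteq\dots\subseteq\mathcal V_N$ be subspaces, where $\mathcal U_0$ is the whole domain and $\mathcal V_N$ the whole codomain. Their nest space is
$$\mathcal D=\{\Delta:\ \Pi_{\mathcal V_t}\Delta\Pi_{\mathcal U_t}=0\ \text{ for all }t\}.$$

The direction space of $\mathcal A$ is a nest space. Indeed, let $\mathcal U_t$ consist of the vectors $\mathbf w$ whose first $t$ blocks vanish. Let $\mathcal V_t^\perp$ consist of the vectors $D^{1/2}F\mathbf u$ for which the first $t$ blocks of $\mathbf u$ vanish.

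Requiring in addition that $\Delta$ vanish on a subspace $\mathcal Y$ and $\Delta^\top$ on a subspace $\mathcal Z$ gives another nest space, with chains $\mathcal U_t+\mathcal Y$ and $\mathcal V_t+\mathcal Z$. For any nest space, Arveson's formula [10] states that
$$\min_{\Delta\in\mathcal D}\|\Psi+\Delta\|=\max_t\|\Pi_{\mathcal V_t}\Psi\Pi_{\mathcal U_t}\|.\tag{1}$$

### B. Worst-case costs

Let $\hat{\mathbb P}$ be the empirical distribution. The Sinkhorn ball consists of the second marginals of couplings $\pi$ with first marginal $\hat{\mathbb P}$ and
$$\mathbb E_\pi\|x-y\|^2+\epsilon\,\mathrm{KL}(\pi\,\|\,\hat{\mathbb P}\times\nu)\le\rho .$$
Let $V_\epsilon(\Psi)$ be the supremum of $\mathbb E\|\Psi\mathbf w\|^2$ over this ball. Then $V_0$ is the Wasserstein cost and $V_\epsilon\le V_0$. We set $V_\infty(\Psi)=\mathbb E_\nu\|\Psi\mathbf w\|^2$.

For $\lambda>0$, define $\eta=\lambda\epsilon/2$, $M=\lambda I+\eta\Sigma^{-1}-\Psi^\top\Psi$, and
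$$h_\epsilon(\lambda,\Psi)=\lambda\rho+\frac1n\sum_{i=1}^n\sup_y\Big\{\|\Psi y\|^2-\lambda\|y-\hat w^i\|^2-\eta\|y-m\|^2_{\Sigma^{-1}}\Big\}.$$
For $\epsilon>0$, let $L_\epsilon=h_\epsilon-\eta\log|\Sigma M/\eta|$ if $M\succ0$, and $L_\epsilon=+\infty$ otherwise. Then $L_\epsilon(\lambda,0)=\lambda(\rho-\rho_\epsilon)$, where
$$\rho_\epsilon=\frac\epsilon2\log\Big|I+\frac2\epsilon\Sigma\Big|+\frac1n\sum_i\min_y\Big\{\|y-\hat w^i\|^2+\frac\epsilon2\|y-m\|_{\Sigma^{-1}}^2\Big\}$$
is the smallest feasible radius. It tends to $0$ as $\epsilon\to0$. As $\epsilon\to\infty$, it tends strictly from below to
$$\rho_\infty=\operatorname{tr}\Sigma+\frac1n\sum_i\|\hat w^i-m\|^2 .$$
Thus the whole path exists exactly when $\rho\ge\rho_\infty$. We use the strong duality results [1, Lemma 1] and [13, Theorem 11]:
$$V_\epsilon(\Psi)=\inf_{\lambda>0}L_\epsilon(\lambda,\Psi)\quad(\rho>\rho_\epsilon),\qquad V_0(\Psi)=\inf_{\lambda>0}h_0(\lambda,\Psi).\tag{2}$$

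Let $\hat W=n^{-1/2}[\hat w^1,\dots,\hat w^n,0_{s\times s}]$. With $Y\in\mathbb R^{s\times(n+s)}$,
$$h_0(\lambda,\Psi)=\sup_Y\big\{\|\Psi Y\|_F^2+\lambda(\rho-\|Y-\hat W\|_F^2)\big\}.\tag{3}$$
By the S-lemma, $V_0(\Psi)=\max\{\|\Psi Y\|_F^2:\|Y-\hat W\|_F^2\le\rho\}$.

The function $h_0$ is lower semicontinuous, is at least $\lambda\rho$, and is finite only if $\|\Psi\|^2\le\lambda$. Its sublevel sets are therefore compact. We fix a minimizer $(\lambda^\star,\Psi^\star)$ with value $V^\star>0$. We write $\mathcal W=\arg\min_{\mathcal A}V_0$, and $\Psi_\epsilon$ denotes any minimizer of $V_\epsilon$ over $\mathcal A$.

## III. The Sinkhorn Regularization Path

The $\mathcal H_2$ end of the path is regular, as the expansions in [7] suggest. We record this for comparison and prove it in Appendix C.

*Proposition 1:* If $\rho\ge\rho_\infty$, then $\|\Psi_\epsilon-\Psi_\infty\|=O(\epsilon^{-1/2})$ as $\epsilon\to\infty$. This order is attained on some instances.

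Our main results concern the Wasserstein end.

**Theorem 1:** For every instance, as $\epsilon\to0$,
$$V_0(\Psi_\epsilon)=V^\star+O(\epsilon),\qquad\operatorname{dist}(\Psi_\epsilon,\mathcal W)=O(\epsilon^{1/4}).$$

**Theorem 2:** Consider the scalar plant $x_{t+1}=x_t+u_t+w_t$. There are instances with an isotropic centered prior, a radius $\rho\ge\rho_\infty$, and a matrix $D$ coupling different time steps, with the following behavior as $\epsilon\to0$.

1. In an instance with $N=5$ and $n=2$, the set $\mathcal W$ is a singleton and $\operatorname{dist}(\Psi_\epsilon,\mathcal W)\asymp\epsilon^{1/4}$.
2. For every integer $q\ge1$, in an instance with $N=O(q^2)$ and $n=q+1$, the first gain of $\Psi_\epsilon$ satisfies $K_\epsilon\asymp\epsilon^{2^{-q}}$. Consequently, $\liminf_{\epsilon\to0}\epsilon^{-2^{-q}}\|\Psi_\epsilon-\Psi\|>0$ for every fixed $\Psi\in\mathcal A$.

Theorem 2 is proved in Section IV. The next result, proved in Appendix D, concerns the interior of the path.

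**Theorem 3:** Let $\mathcal K:[0,1]\to\mathbb R^{d\times d}$ be continuous, $\delta>0$, and $\alpha\ge1$. There are a plant $x_1=Ax_0+u_0+Ew_0$ with $d$ states and $N=2$, a diagonal $D\succ0$, a centered Gaussian prior, and a continuous nondecreasing surjection $\varphi:[0,\infty]\to[0,1]$ with the following property. For every dataset, every $\rho\ge\rho_\infty$, and every $\epsilon\in[0,\infty]$, each policy with $V_\epsilon(\Psi)\le\alpha\min_{\mathcal A}V_\epsilon$ has a first gain satisfying
$$\|K-\mathcal K(\varphi(\epsilon))\|_F\le\delta .$$

*Remark 1:* If $\mathcal K$ is a closed curve, the Wasserstein and $\mathcal H_2$ gains nearly coincide. Yet the Sinkhorn gain can move arbitrarily far from both and return any prescribed number of times. Since $\alpha$ is arbitrary, this is not caused by a flat objective. The dimension of $w_0$ and the condition number of $\Sigma$ depend on $\mathcal K$, $\delta$, and $\alpha$.

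### A. Auxiliary results and proof of Theorem 1

The first two lemmas are proved in Appendices A and B.

*Lemma 1 (Optimality conditions):* Let $0<\epsilon<\infty$ and $\rho>\rho_\epsilon$. A minimizer $\Psi_\epsilon$ exists, and each one extends to a minimizer $(\lambda_\epsilon,\Psi_\epsilon)$ of $L_\epsilon$. At this point, set $y_i=M^{-1}(\lambda_\epsilon\hat w^i+\eta\Sigma^{-1}m)$ and
$$Y_\epsilon=\big[\tfrac{y_1}{\sqrt n},\dots,\tfrac{y_n}{\sqrt n},(\eta M^{-1})^{1/2}\big],\qquad S_\epsilon=Y_\epsilon Y_\epsilon^\top\succ0 .$$
Then $\Psi_\epsilon$ minimizes $\|\Psi Y_\epsilon\|_F^2$ over $\mathcal A$, and
$$\beta_\epsilon:=\rho-\|Y_\epsilon-\hat W\|_F^2=\frac\epsilon n\sum_i\mathrm{KL}\big(\mathcal N(y_i,\eta M^{-1})\,\|\,\nu\big).\tag{4}$$

*Lemma 2 (Error bound in a nest space):* Let $\mathcal D$ be a nest space and $\|\bar\Psi\|\le1$. There is $c$ such that, for all $\delta\in[0,1]$, every $\Psi\in\bar\Psi+\mathcal D$ with $\|\Psi\|^2\le1+\delta$ is within $c\sqrt\delta$ of an element of $\bar\Psi+\mathcal D$ of norm at most one.

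The next lemma shows that the Wasserstein cost grows at least quartically away from its minimizers.

*Lemma 3 (Quartic growth):* If $\Psi\in\mathcal A$ and $\tau=h_0(\lambda,\Psi)-V^\star$ is sufficiently small, then
$$|\lambda-\lambda^\star|=O(\sqrt\tau),\qquad\operatorname{dist}(\Psi,\mathcal W)=O(\tau^{1/4}).$$

*Proof:* The set $\{YY^\top:\|Y-\hat W\|_F^2\le\rho\}$ is compact. It is also convex, since it consists of the matrices $S$ for which some $Y_1\in\mathbb R^{s\times n}$ satisfies
$$S\succeq Y_1Y_1^\top,\qquad\operatorname{tr}S-2\langle[Y_1,0],\hat W\rangle+\|\hat W\|_F^2\le\rho .$$
By Sion's minimax theorem, there is $Y^\star$ with $\|Y^\star-\hat W\|_F^2\le\rho$ and $\|\Psi Y^\star\|_F^2\ge V^\star$ on $\mathcal A$.

Put $R=\Psi^\top\Psi Y^\star-\lambda(Y^\star-\hat W)$. Expanding (3) around $Y^\star$ gives
$$h_0(\lambda,\Psi)=\lambda(\rho-\|Y^\star-\hat W\|_F^2)+\|\Psi Y^\star\|_F^2+\sup_{Y}\big\{2\langle R,Y\rangle-\langle Y,(\lambda I-\Psi^\top\Psi)Y\rangle\big\}.\tag{5}$$
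The three terms are at least $0$, $V^\star$, and $\|R\|_F^2/\lambda$. Evaluating at $(\lambda^\star,\Psi^\star)$ shows that $\|Y^\star-\hat W\|_F^2=\rho$, that $\Psi^\star$ minimizes $\|\Psi Y^\star\|_F^2$, and that $R$ vanishes there.

Let $\Delta=\Psi-\Psi^\star$ and $Z=\Psi^\star Y^\star$. Orthogonality gives $\|\Psi Y^\star\|_F^2=V^\star+\|\Delta Y^\star\|_F^2$, so
$$\|\Delta Y^\star\|_F^2+\|R\|_F^2/\lambda\le\tau .\tag{6}$$
Because $R$ vanishes at the optimum,
$$\langle R,Y^\star\rangle=\|\Delta Y^\star\|_F^2+V^\star(1-\lambda/\lambda^\star),$$
$$R=\Delta^\top Z+\Psi^\top\Delta Y^\star-(\lambda-\lambda^\star)(Y^\star-\hat W).$$
The pair $(\lambda,\Psi)$ is bounded. Hence the first identity gives $|\lambda-\lambda^\star|=O(\sqrt\tau)$, and the second gives $\Delta^\top Z=O(\sqrt\tau)$.

Let $\mathcal D$ consist of the directions $\Delta'$ of $\mathcal A$ with $\Delta'Y^\star=0$ and $\Delta'^\top Z=0$. This is a nest space. In finite dimension, the distance to the kernel of a linear map is at most a constant times the norm of the image. Thus $\Psi$ is within $O(\sqrt\tau)$ of some $\Psi'\in\Psi^\star+\mathcal D$. Since $\|\Psi\|^2\le\lambda$, we have $\|\Psi'\|^2\le\lambda^\star+O(\sqrt\tau)$.

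After rescaling, Lemma 2 provides $\Psi''\in\Psi^\star+\mathcal D$ within $O(\tau^{1/4})$ of $\Psi'$ with $\|\Psi''\|^2\le\lambda^\star$. At $(\lambda^\star,\Psi'')$ we have $R=0$ and $\Psi''Y^\star=Z$. By (5), $\Psi''\in\mathcal W$. ∎

*Proof of Theorem 1:* We have $\lambda_\epsilon(\rho-\rho_\epsilon)\le L_\epsilon(\lambda_\epsilon,\Psi_\epsilon)\le V^\star$, so $\lambda_\epsilon$ is bounded. It is bounded away from zero because $M\succ0$ and $0\notin\mathcal A$. Therefore $\eta\asymp\epsilon$ and $M$ is bounded.

By (4), $\beta_\epsilon\ge0$, so $Y_\epsilon$ is bounded. The only term of the Gaussian KL divergence that can then be unbounded above is $\frac12\log|\Sigma M/\eta|$. Hence $\beta_\epsilon=O(\epsilon\log(1/\epsilon))$.

The suprema defining $h_\epsilon$ are attained at the $y_i$. Moreover,
$$\eta\operatorname{tr}\big((\Psi_\epsilon^\top\Psi_\epsilon-\lambda_\epsilon I)M^{-1}\big)=\eta\operatorname{tr}(\Sigma^{-1}\eta M^{-1})-\eta s=O(\epsilon).$$
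It follows that
$$h_\epsilon(\lambda_\epsilon,\Psi_\epsilon)=\|\Psi_\epsilon Y_\epsilon\|_F^2+\lambda_\epsilon\beta_\epsilon+O(\epsilon).\tag{7}$$
Choose $\kappa$ such that $\|y-m\|_{\Sigma^{-1}}^2\le\kappa(\|y-\hat w^i\|^2+1)$ for all $y$ and $i$. Then
$$h_0(\lambda_\epsilon+\kappa\eta,\Psi_\epsilon)\le h_\epsilon(\lambda_\epsilon,\Psi_\epsilon)+O(\epsilon).\tag{8}$$
Define the gaps
$$\tau=h_0(\lambda_\epsilon+\kappa\eta,\Psi_\epsilon)-V^\star,\qquad\tau'=V^\star-\lambda^\star\beta_\epsilon-\|\Psi_\epsilon Y_\epsilon\|_F^2 .$$
Clearly $\tau\ge0$. Also $\tau'\ge0$, by $\|\Psi_\epsilon Y_\epsilon\|_F\le\|\Psi^\star Y_\epsilon\|_F$ and (3). From (7) and (8),
$$\tau+\tau'\le(\lambda_\epsilon-\lambda^\star)\beta_\epsilon+O(\epsilon).$$
This first gives $\tau=O(\epsilon\log(1/\epsilon))$. Lemma 3 then shows that $(\lambda_\epsilon-\lambda^\star)\beta_\epsilon=o(\epsilon)$. Consequently,
$$\tau+\tau'=O(\epsilon),\qquad|\lambda_\epsilon-\lambda^\star|=O(\sqrt\epsilon).\tag{9}$$
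Both claims follow from (2) and Lemma 3. ∎

*Remark 2 (Scarce data):* The identity $R=0$ reads $(\lambda^\star I-\Psi^{\star\top}\Psi^\star)Y^\star=\lambda^\star\hat W$. If the samples span $\mathbb R^s$, then $Y^\star$ has full row rank, and (6) gives $\|\Psi_\epsilon-\Psi^\star\|=O(\sqrt\epsilon)$. Slower convergence thus requires samples that do not span, which is the regime motivating [1].

## IV. Slowly Converging Examples

We prove Theorem 2 with one construction. The data nearly fix certain second moments of the worst-case noise, and the radius leaves one coordinate a variance of order $\sqrt\epsilon$. Entropy then makes other moments as large as these restrictions allow. The first input reads one of them out.

### A. A common construction

Fix $n\ge2$, nonzero vectors $b_1,\dots,b_\ell\in\mathbb R^n$, and an $n\times n$ matrix $\Gamma\succ0$. Introduce coordinates
$$\xi=(\xi_0,\dots,\xi_{N-1})=(f,a_1,\dots,a_n,z_1,\dots,z_\ell,o),$$
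and let $g$ be a designated entry of $a$. In the first example $f$ is omitted from $\xi$ and read as zero in all formulas.

The right side of
$$\|\mathbf w\|^2=\|a\|^2+a_1^2+\sum_j\|b_j\|^2z_j^2+f^2+o^2-g(f+o)\tag{10}$$
is positive definite. By Cholesky factorization, (10) holds for $\xi=T\mathbf w$ with some lower triangular $T$ having a positive diagonal. Thus $u_t$ may be any linear function of $\xi_0,\dots,\xi_t$.

Define $G$ by $G\mathbf w=a+\sum_jb_jz_j$. Set $v_0=o$. For $1\le t\le N-2$, set $v_t=\xi_{t+1}$ if $\xi_{t+1}$ is one of the $z_j$, and $v_t=0$ otherwise. The cost is
$$J=\gamma\|\mathbf w\|^2-\|G\mathbf w\|^2-f^2-o^2+\sum_{t=0}^{N-2}(u_t^2-2u_tv_t).$$
We take $\gamma>2$ large enough that $J$ is positive definite in $(\mathbf w,u_0,\dots,u_{N-2})$. Substituting $w_t=x_{t+1}-x_t-u_t$ defines $D\succeq0$. The last input affects neither the states nor the cost. By definiteness, any two policies satisfy
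$$\|\Psi-\Psi'\|\ge c\,|K-K'|.\tag{11}$$

With $H=[\Gamma^{1/2},0_{n\times s}]$, choose the data, radius, and prior as
$$\hat W=G^\top H/\gamma,\qquad\rho=(1-2/\gamma)\operatorname{tr}\Gamma+\|\hat W\|_F^2,\qquad\nu=\mathcal N(0,\sigma^2I).$$
We take $s\sigma^2\le(1-2/\gamma)\operatorname{tr}\Gamma$, so that $\rho\ge\rho_\infty$.

Let $\mathbb E_S$ denote expectation for $\mathbf w\sim\mathcal N(0,S)$. For every policy and $S=YY^\top$, expansion gives
$$\begin{aligned}\|\Psi Y\|_F^2+\gamma(\rho-\|Y-\hat W\|_F^2)={}&(\gamma-1)\operatorname{tr}\Gamma-\|GY-H\|_F^2\\&-\mathbb E_S[f^2+o^2]+\sum_t\mathbb E_S[u_t^2-2u_tv_t].\end{aligned}\tag{12}$$

Call $\tilde S\succeq0$ a *test matrix* if $G\tilde SG^\top=\Gamma$ and, under $\tilde{\mathbb E}=\mathbb E_{\tilde S}$, we have $f=o=0$ and the blocks $a,z_1,\dots,z_\ell$ are mutually uncorrelated. Then $\tilde{\mathbb E}[u_tv_t]=0$ for every policy, and $\operatorname{tr}\tilde S=\operatorname{tr}\Gamma+\tilde{\mathbb E}a_1^2$.

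*Lemma 4:* Suppose that $\tilde{\mathbb E}a_1^2=0$ for one test matrix and $\tilde{\mathbb E}a_1^2>0$ for another. Write $\mathbb E=\mathbb E_{S_\epsilon}$, $\theta=\lambda_\epsilon+\eta/\sigma^2-\gamma$, and $u_0=k\xi_0$ for the first Sinkhorn input. The following hold as $\epsilon\to0$.

1. The policy $\mathbf u=0$ lies in $\mathcal W$. Every policy in $\mathcal W$ has $\tilde{\mathbb E}u_t^2=0$ for all $t\le N-2$ and all test matrices.
2. We have $\mathbb Ea_1^2=O(\sqrt\epsilon)$, $\theta\asymp\sqrt\epsilon$, and
$$\mathbb E[aa^\top]+\sum_j\mathbb E[z_j^2]\,b_jb_j^\top=\Gamma+O(\sqrt\epsilon).\tag{13}$$
3. We have $\mathbb E\phi^2\ge c\,\tilde{\mathbb E}\phi^2$, uniformly over linear forms $\phi$ and test matrices with $\tilde{\mathbb E}a_1^2\le2\sqrt\epsilon$.
4. The gain is
$$k=\frac{\theta\,\mathbb E[g\xi_0]}{(4+2\theta)\,\mathbb E\xi_0^2}.\tag{14}$$

*Proof:* A test matrix factors as $\tilde S=\tilde Y\tilde Y^\top$ with $G\tilde Y=H$. Indeed, $G[\tilde S^{1/2},0]$ and $H$ have the same row Gram matrix, so they differ by an orthogonal right factor. Then $\|\tilde Y-\hat W\|_F^2=\rho+\tilde{\mathbb E}a_1^2$.

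For the test matrix with $\tilde{\mathbb E}a_1^2=0$, (12) gives $V^\star\ge(\gamma-1)\operatorname{tr}\Gamma$. By (3) and (12), the multiplier $\gamma$ and the policy $\mathbf u=0$ attain this value. Lemma 3 shows that the optimal multiplier is unique, so $\lambda^\star=\gamma$. For $\Psi\in\mathcal W$, evaluating (12) at any $\tilde Y$ gives $V^\star=h_0(\gamma,\Psi)\ge V^\star+\sum_t\tilde{\mathbb E}u_t^2$. This proves point 1.

By Lemma 1, the Sinkhorn input $u_t$ is the orthogonal projection of $v_t$ onto the span of $\xi_0,\dots,\xi_t$ under $\mathbb E$. Hence (9) and (12) give
$$\tau'=\|GY_\epsilon-H\|_F^2+\mathbb E[f^2+o^2]+\sum_t\mathbb Eu_t^2=O(\epsilon).\tag{15}$$
In particular, $GS_\epsilon G^\top=\Gamma+O(\sqrt\epsilon)$. If $z_j=v_t$ and $i\le t$, then $\mathbb E[z_j\xi_i]=\mathbb E[u_t\xi_i]=O(\sqrt\epsilon)$, since $S_\epsilon$ is bounded. This proves (13).

Now (10) gives $\operatorname{tr}S_\epsilon=\operatorname{tr}\Gamma+\mathbb Ea_1^2+O(\sqrt\epsilon)$. On the other hand,
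$$0\le\beta_\epsilon=\operatorname{tr}\Gamma-\operatorname{tr}S_\epsilon+\tfrac2\gamma\langle GY_\epsilon-H,H\rangle .$$
Therefore $\mathbb Ea_1^2=O(\sqrt\epsilon)$ and $\operatorname{tr}S_\epsilon=\operatorname{tr}\Gamma+O(\sqrt\epsilon)$.

The first $n$ columns of $Y_\epsilon$ are $(\lambda_\epsilon/\gamma)M^{-1}G^\top\Gamma^{1/2}$. Thus (9) and (15) imply $GM^{-1}G^\top=I+O(\sqrt\epsilon)$. The Woodbury identity gives
$$\eta S_\epsilon^{-1}=M-G^\top\big(\eta(\gamma/\lambda_\epsilon)^2\Gamma^{-1}+GM^{-1}G^\top\big)^{-1}G .$$
So, for a symmetric matrix $\Lambda=O(\sqrt\epsilon)$,
$$X:=\eta\,\mathbf w^\top S_\epsilon^{-1}\mathbf w=\theta\|\mathbf w\|^2+(G\mathbf w)^\top\Lambda G\mathbf w+f^2+o^2+\sum_t(2u_tv_t-u_t^2).\tag{16}$$
By (9), $\theta=O(\sqrt\epsilon)$. Taking both expectations of (16),
$$s\eta=\mathbb EX\ge\theta\operatorname{tr}\Gamma+\langle\Lambda,\Gamma\rangle-O(\epsilon),\qquad\tilde{\mathbb E}X\le\theta\operatorname{tr}\Gamma+\langle\Lambda,\Gamma\rangle+\theta\,\tilde{\mathbb E}a_1^2 .$$
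Cauchy–Schwarz gives $\eta\phi^2\le X\,\mathbb E\phi^2$ pointwise. For $\phi\ne0$, we obtain
$$\eta\,\tilde{\mathbb E}\phi^2/\mathbb E\phi^2\le\theta\,\tilde{\mathbb E}a_1^2+O(\epsilon),$$
uniformly over test matrices. This proves point 3. Taking $\phi=a_1$ and a fixed test matrix with $\tilde{\mathbb E}a_1^2>0$ gives $\theta\ge\eta/\mathbb Ea_1^2-O(\epsilon)\ge c\sqrt\epsilon$, which completes point 2.

Finally, the matrix of $X$ in the coordinates $\xi$ is $\eta(\mathbb E[\xi\xi^\top])^{-1}$. Hence
$$\mathbb E\big[\xi_j\,\tfrac12\partial X/\partial\xi_i\big]=\eta\,\mathbf 1_{i=j}.\tag{17}$$
Since $o$ is the last coordinate, no input in (16) depends on it, and
$$\tfrac12\partial X/\partial o=(1+\theta)o-\theta g/2+k\xi_0.\tag{18}$$
Correlating with $\xi_0$ and using $\mathbb E[o\xi_0]=k\,\mathbb E\xi_0^2$ yields (14). ∎

### B. Proof of Theorem 2, point 1

Take $\xi=(a_1,a_2,z_1,z_2,o)$, $g=a_2$, $b_1=(1,-1)$, $b_2=(1,0)$, and $\Gamma=I$. For $0\le r<1/2$, a test matrix is defined by
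$$\tilde{\mathbb E}[aa^\top]=\begin{bmatrix}2r^2&r\\r&1-r\end{bmatrix},\qquad\tilde{\mathbb E}z_1^2=r,\qquad\tilde{\mathbb E}z_2^2=1-r-2r^2 .$$
Thus Lemma 4 applies. For $r=1/4$, the covariance of $(\xi_0,\dots,\xi_3)$ is positive definite. Point 1 of the lemma then forces $u_0=\dots=u_3=0$, so $\mathcal W$ is a singleton.

Point 3 with $r=\epsilon^{1/4}$ gives $\mathbb Ez_1^2\ge c\epsilon^{1/4}$. The off-diagonal entry of (13) gives $\mathbb E[a_1a_2]=\mathbb Ez_1^2+O(\sqrt\epsilon)$. Since $\theta\asymp\sqrt\epsilon$ and $\mathbb Ea_1^2=O(\sqrt\epsilon)$, formula (14) shows that $k$ is at least a constant times $\epsilon^{1/4}$. The first gain is a fixed positive multiple of $k$. The claim follows from (11) and Theorem 1. ∎

### C. Proof of Theorem 2, point 2

Keep the coordinate $f$, and let $n=q+1$ and $g=a_q$. Consider the curve
$$\chi(r)=(r^{2^{q-1}},\dots,r^2,r,1)\in\mathbb R^n .$$
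Choose points $b_1,\dots,b_\ell$ on it such that the matrices $b_jb_j^\top$ form a basis of the span of all $\chi(r)\chi(r)^\top$. Then $N=n+\ell+2=O(q^2)$. Put
$$\Gamma=\chi(0)\chi(0)^\top+\sum_jb_jb_j^\top .$$
A vector in $\ker\Gamma$ is orthogonal to the whole curve, so $\Gamma\succ0$.

For small $r$, the coefficients of $\Gamma-\chi(r)\chi(r)^\top$ in this basis are close to one. Using them as the variances of the $z_j$ gives a test matrix with $\tilde{\mathbb E}[aa^\top]=\chi(r)\chi(r)^\top$. Thus Lemma 4 applies. Its point 3, with $r^{2^q}=\sqrt\epsilon$, gives $\mathbb Eg^2\ge c\epsilon^{2^{-q}}$.

For $i<q$, the form $a_{i+1}^2-a_ia_n$ vanishes on the curve. Pairing it with (13) gives $\mathbb Ea_{i+1}^2=\mathbb E[a_ia_n]+O(\sqrt\epsilon)$. By Cauchy–Schwarz and induction, $\mathbb Ea_i^2=O(\epsilon^{2^{-i}})$ for $i\le q$. Hence $\mathbb Eg^2\asymp\epsilon^{2^{-q}}$.

It remains to show that $k\asymp\mathbb Eg^2$. From (16),
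$$\tfrac12\partial X/\partial f=(1+\theta)f-\theta g/2+\sum_t\frac{\partial u_t}{\partial f}(v_t-u_t).\tag{19}$$
Every residual $v_t-u_t$ is uncorrelated with $f=\xi_0$. So (17) gives $(1+\theta)\mathbb Ef^2=\eta+\theta\,\mathbb E[fg]/2$. Since $\theta=O(\sqrt\eta)$ and $\mathbb Eg^2\to0$, Cauchy–Schwarz implies $\mathbb Ef^2/\eta\to1$. Then (14) implies $k\to0$.

For $t\ge1$, the residual is also uncorrelated with $g$, because either $v_t=u_t=0$ or $g$ is already observed. Correlating (19) and (18) with $g$ gives
$$\begin{bmatrix}1+\theta-k^2&k\\k&1+\theta\end{bmatrix}\begin{bmatrix}\mathbb E[fg]\\\mathbb E[og]\end{bmatrix}=\frac{\theta\,\mathbb Eg^2}2\begin{bmatrix}1\\1\end{bmatrix}.$$
The matrix on the left tends to $I$. By (14), $k\sim\theta^2\,\mathbb Eg^2/(8\eta)\asymp\epsilon^{2^{-q}}$. The last assertion follows from (11), whether or not the first gain of $\Psi$ is zero. ∎

## V. Conclusion

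The Sinkhorn policy approaches the $\mathcal H_2$ policy with exponent $1/2$ and the Wasserstein-optimal set with exponent $1/4$. Both exponents are optimal over the problem class of [1]. No exponent holds uniformly for convergence to a single Wasserstein policy, and the intermediate path can approximate any continuous curve. These are worst-case statements. The slow examples use a tuned radius and costs that couple time steps, and Theorem 3 uses ill-conditioned priors. We leave open the optimal exponent for time-invariant plants with stagewise costs.

## References

[1] R. Cescon, A. Martin, and G. Ferrari-Trecate, "Data-driven distributionally robust control based on Sinkhorn ambiguity sets," arXiv:2503.20703, 2025.

[2] J. Wang, R. Gao, and Y. Xie, "Sinkhorn distributionally robust optimization," arXiv:2109.11926, 2021.

[3] R. Cescon, A. Martin, and G. Ferrari-Trecate, "On the global optimality of linear policies for Sinkhorn distributionally robust linear quadratic control," arXiv:2509.00956, 2025.

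[4] R. Cescon, A. Martin, and G. Ferrari-Trecate, "Sinkhorn ambiguity sets for distributionally robust control: Convexity, weak compactness, and tractability," arXiv:2605.03845, 2026.

[5] Y. Feng, X. Li, S. X. Ding, H. Ye, and C. Shang, "Sinkhorn distributionally robust state estimation via system level synthesis," arXiv:2602.08018, 2026.

[6] W. Azizian, F. Iutzeler, and J. Malick, "Regularization for Wasserstein distributionally robust optimization," *ESAIM Control Optim. Calc. Var.*, vol. 29, 2023.

[7] H. Lam, "Robust sensitivity analysis for stochastic systems," *Math. Oper. Res.*, vol. 41, 2016.

[8] J. F. Sturm, "Error bounds for linear matrix inequalities," *SIAM J. Optim.*, vol. 10, 2000.

[9] S. Basu and A. Mohammad-Nezhad, "On the central path of semidefinite optimization: Degree and worst-case convergence rate," *SIAM J. Appl. Algebra Geom.*, vol. 6, 2022.

[10] W. Arveson, "Interpolation problems in nest algebras," *J. Funct. Anal.*, vol. 20, 1975.

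[11] D. Drusvyatskiy, G. Pataki, and H. Wolkowicz, "Coordinate shadows of semidefinite and Euclidean distance matrices," *SIAM J. Optim.*, vol. 25, 2015.

[12] J. Anderson, J. C. Doyle, S. H. Low, and N. Matni, "System level synthesis," *Annu. Rev. Control*, vol. 47, 2019.

[13] D. Kuhn, P. Mohajerin Esfahani, V. A. Nguyen, and S. Shafieezadeh-Abadeh, "Wasserstein distributionally robust optimization: Theory and applications in machine learning," *INFORMS TutORials in Operations Research*, 2019.

## Appendix

### A. Proof of Lemma 1

Since $h_\epsilon(\lambda,\Psi)\ge h_\epsilon(\lambda,0)$,
$$L_\epsilon(\lambda,\Psi)\ge\lambda(\rho-\rho_\epsilon)+\eta\log\frac{|\lambda I+\eta\Sigma^{-1}|}{|M|},$$
and both terms are nonnegative. On a sublevel set, $\lambda$ is therefore bounded. The condition $M\succ0$ bounds $\Psi$ and, since $0\notin\mathcal A$, keeps $\lambda$ away from zero. The second term keeps $|M|$ away from zero. Sublevel sets are thus compact subsets of the open region where $L_\epsilon$ is smooth, which gives the existence statements.

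The gradient of $L_\epsilon$ with respect to $\Psi^\top\Psi$ is $\frac1n\sum_iy_iy_i^\top+\eta M^{-1}=S_\epsilon$. So $\Psi_\epsilon$ is stationary for the convex function $\operatorname{tr}(\Psi S_\epsilon\Psi^\top)$ on $\mathcal A$. Stationarity in $\lambda$ reads
$$\beta_\epsilon=\frac\epsilon2\Big(\frac1n\sum_i\|y_i-m\|_{\Sigma^{-1}}^2+\operatorname{tr}(\Sigma^{-1}\eta M^{-1})-s+\log|\Sigma M/\eta|\Big),$$
which is (4). ∎

### B. Proof of Lemma 2

Define
$$\mathcal I=\ker(I-\bar\Psi^\top\bar\Psi),\qquad\mathcal E_t=\{u\in\mathcal U_t\cap\mathcal I:\bar\Psi u\in\mathcal V_t\},\qquad\mathcal E=\sum_t\mathcal E_t .$$
Let $\Delta=\Psi-\bar\Psi$. For a unit vector $u\in\mathcal E_t$ and $v=\bar\Psi u$, we have $v^\top\Psi u=1$ and $\bar\Psi^\top v=u$. Hence
$$\|\Delta u\|^2=\|\Psi u\|^2-1\le\delta,\qquad\|\Delta^\top v\|^2=\|\Psi^\top v\|^2-1\le\delta .$$
Thus $\Delta$ is within $O(\sqrt\delta)$ of an element $\Delta'$ of the nest space
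$$\mathcal D'=\{\Delta'\in\mathcal D:\ \Delta'\mathcal E=0,\ \Delta'^\top\bar\Psi\mathcal E=0\}.$$
Put $\Psi^\perp=\bar\Psi(I-\Pi_{\mathcal E})$. For any $\Delta'\in\mathcal D'$, the matrix $\bar\Psi+\Delta'$ is the orthogonal direct sum of an isometry on $\mathcal E$ and $\Psi^\perp+\Delta'$ on $\mathcal E^\perp$.

We claim that $\|\Pi_{\mathcal V_t+\bar\Psi\mathcal E}\Psi^\perp\Pi_{\mathcal U_t+\mathcal E}\|<1$ for all $t$. Otherwise, there is a unit vector $u\in\mathcal I\cap\mathcal E^\perp$ with $u\in\mathcal U_t+\mathcal E$ and $\bar\Psi u\in\mathcal V_t+\bar\Psi\mathcal E$. Then $u\equiv u_1\equiv u_2$ modulo $\mathcal E$ for some $u_1,u_2\in\mathcal I$ with $u_1\in\mathcal U_t$ and $\bar\Psi u_2\in\mathcal V_t$.

Write $u_1-u_2=e_++e_-$ with $e_+\in\sum_{j\ge t}\mathcal E_j$ and $e_-\in\sum_{j<t}\mathcal E_j$. Because the chains are nested, $e_+\in\mathcal U_t$ and $\bar\Psi e_-\in\mathcal V_t$. Therefore $u_1-e_+=u_2+e_-\in\mathcal E_t$. This gives $u\in\mathcal E$, a contradiction.

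By (1), some fixed $\Delta^\circ\in\mathcal D'$ satisfies $\|\Psi^\perp+\Delta^\circ\|<1$. Also $\|\Psi^\perp+\Delta'\|\le1+O(\sqrt\delta)$. Moving $\Delta'$ a fraction $O(\sqrt\delta)$ of the way to $\Delta^\circ$ makes this norm at most one. ∎

### C. Proof of Proposition 1

By (4), each KL divergence is at most $n\rho/\epsilon$. Hence $y_i=m+O(\epsilon^{-1/2})$ and $\eta M^{-1}=\Sigma+O(\epsilon^{-1/2})$, so $S_\epsilon=\Sigma+mm^\top+O(\epsilon^{-1/2})$. The minimizer of $\operatorname{tr}(\Psi S\Psi^\top)$ over $\mathcal A$ is smooth in $S\succ0$, which proves the bound.

For sharpness, take $N=2$, $x_1=x_0+u_0+w_0$, $J=u_0^2+x_1^2$, $\nu=\mathcal N(0,I)$, a single sample at zero, and $\rho>2$. Then $\beta_\epsilon\to\rho-2$, so (4) gives $\|S_\epsilon-I\|\asymp\epsilon^{-1/2}$. Here
$$S_\epsilon^{-1}=(1+2/\epsilon)I-\Psi_\epsilon^\top\Psi_\epsilon/\eta,\qquad\Psi_\epsilon^\top\Psi_\epsilon\to\begin{bmatrix}1/2&1/2\\1/2&1\end{bmatrix}.$$
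Hence $1/\eta\asymp\epsilon^{-1/2}$ and $(S_\epsilon)_{12}\asymp\epsilon^{-1/2}$. The claim follows from $K_\epsilon=-\frac12-\frac{(S_\epsilon)_{12}}{2(S_\epsilon)_{11}}$. ∎

### D. Proof of Theorem 3

We first remove the dependence on the data. Let $m=0$ and $0\le\epsilon<\infty$, with $\rho_0=0$. Put
$$P=(I+\tfrac\epsilon2\Sigma^{-1})^{-1},\qquad Q=P^{1/2}\Psi^\top\Psi P^{1/2},\qquad\bar\rho=\rho-\rho_\epsilon .$$
For $\lambda>\|Q\|$, the objective in (2) equals
$$\lambda\bar\rho+\frac1n\sum_i(\hat w^i)^\top P^{1/2}Q(I-Q/\lambda)^{-1}P^{1/2}\hat w^i-\frac{\lambda\epsilon}2\log|I-Q/\lambda|,$$
and it is infinite for $\lambda<\|Q\|$. The formula for $\rho_\epsilon$ and the assumption $\rho\ge\rho_\infty$ give $\frac1n\sum_i(\hat w^i)^\top P\hat w^i\le\bar\rho$. Dropping the middle term for a lower bound, and taking $\lambda=2\|Q\|$ for an upper bound, we obtain
$$\bar\rho\|Q\|+\tfrac\epsilon2\operatorname{tr}Q\le V_\epsilon(\Psi)\le4\big(\bar\rho\|Q\|+\tfrac\epsilon2\operatorname{tr}Q\big).$$
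Since $\Psi$ has $4d$ rows, $\operatorname{tr}Q/(4d)\le\|Q\|\le\operatorname{tr}Q$. A policy that minimizes $V_\epsilon$ within a factor $\alpha$ therefore minimizes $\|\Psi P^{1/2}\|_F^2$ within a factor $16d\alpha$. For $\epsilon=\infty$, the same holds with $P=\Sigma$.

We now construct the instance from an integer $\ell\ge1$ and numbers $b>1$ and $\kappa>0$. For $j=0,\dots,\ell$, put $K_j=\mathcal K(j/\ell)$, and let $\mu_j\propto b^{-j}$ sum to one. Let $U$ be an orthogonal matrix of order $s=d(\ell+1)$ whose first $d$ rows are $[\sqrt{\mu_0}I,\dots,\sqrt{\mu_\ell}I]$. Set
$$\Sigma=U\operatorname{diag}(I,b^2I,\dots,b^{2\ell}I)U^\top,\qquad[A\ \ E]=-[\sqrt{\mu_0}K_0,\dots,\sqrt{\mu_\ell}K_\ell]U^\top,$$
$$J=\|x_1\|^2+\kappa(\|x_0\|^2+\|u_0\|^2+\|u_1\|^2).$$
If $\mathbf w$ is the $j$th block column of $U$ applied to $\zeta\in\mathbb R^d$, then $x_0=\sqrt{\mu_j}\zeta$ and $x_1=\sqrt{\mu_j}(K-K_j)\zeta$.

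Write $\epsilon/2=b^{2r}$. Up to a factor independent of the policy, $\|\Psi P^{1/2}\|_F^2$ is at least
$$\sum_jp_j\|K-K_j\|_F^2+\kappa(d+\|K\|_F^2),\qquad p_j\propto\frac1{b^{j-r}+b^{r-j}},\quad\sum_jp_j=1,\tag{20}$$
with equality when $u_1=0$. For $\epsilon\in\{0,\infty\}$, the weights are the limiting ones.

Let $\bar r$ be the projection of $r$ onto $[0,\ell]$, and set $\varphi(\epsilon)=\bar r/\ell$ and $\bar K=\mathcal K(\varphi(\epsilon))$. Comparison with the integer nearest to $\bar r$ shows that $p_j\le2b^{-1/2}$ whenever $|j-\bar r|\ge1$.

Fix $\omega>0$. By uniform continuity of $\mathcal K$, we can choose $\ell$ and then $b$ so large that $\sum_jp_j\|\bar K-K_j\|_F^2\le\omega$ for all $\epsilon$. Choose $\kappa$ with $\kappa(d+\max\|\mathcal K\|_F^2)\le\omega$.

The policy with first gain $\bar K$ and $u_1=0$ has value at most $2\omega$ in (20). Every policy in the statement therefore satisfies $\sum_jp_j\|K-K_j\|_F^2\le32d\alpha\omega$. By the triangle inequality in the weighted norm,
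$$\|K-\bar K\|_F\le\sqrt{32d\alpha\omega}+\sqrt\omega .$$
Taking $\omega$ small makes this at most $\delta$. ∎
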